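# Optimal Mechanisms in a Dynamic Stochastic Knapsack Environment without Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers a fixed stock of a divisible item over finitely many periods. Impatient buyers arrive at random, each with an independent, bounded private type consisting of a marginal value and a demand. Jung, Song, Lee and Yoon (2024) propose a revenue-maximizing mechanism under two assumptions: virtual values are monotone in both coordinates, and a penalty deters overstated demands. We remove the first assumption. When demands cannot be overstated, we show for every type distribution that a deterministic optimal mechanism exists and serves buyers in the order of a score that solves a convex program. When demands can be overstated and only over-allocation can be fined, the earlier mechanism can fail to be incentive compatible. In that setting we determine the supremum of revenue whenever demands have no atoms. When value and demand have a positive affiliated density, we remove the second assumption as well: the optimum is attained with no penalty. Finally, when demands cannot be overstated, we compute in polynomial time an exactly incentive compatible mechanism with any prescribed additive revenue loss.

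## Introduction

A provider with limited capacity, such as a cloud platform, must weigh each sale against the requests that may come later. The *Dynamic Stochastic Knapsack Problem* (DSKP) models this trade-off. If customers are strategic, the provider must also induce them to reveal both their value and their demand.

Jung et al. (2024) study this problem for buyers who value $a$ units at $v\min\{q,a\}$. Their main result, Theorem 6, ranks buyers by the virtual value
$$\phi(v,q)=v-\frac{1-F(v\mid q)}{f(v\mid q)}$$
and chooses the quantity sold from a Bellman equation. It requires the *regularity condition* that $\phi$ is non-decreasing in both $v$ and $q$. It also requires a fine on buyers who receive more than they need.

Both requirements are restrictive. Regularity rules out markets in which larger customers tend to have higher values. In such markets a large customer may wish to pose as a small one, and ironing each conditional distribution separately does not prevent this. The fine requires monitoring, and it has no force against a buyer whose demand already exceeds the remaining stock.

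We therefore solve the problem with the constraints on misreported demand in place. Our contributions are as follows.

- If demands cannot be overstated, we derive an optimal mechanism for **every** distribution on the type rectangle (Theorem 2). It keeps the form "rank, fill, stop", with $\phi$ replaced by a state-dependent score in $[0,v]$. No state-independent ranking works in general.
- Under the monitoring assumed by Jung et al., we give a counterexample to their Theorem 6. For every distribution with atomless demands, we find the supremum of revenue and mechanisms that approach it (Theorem 3).
- If value and demand have a positive affiliated density, the revenue of Theorem 2 is attained with **no regularity, monitoring or penalty**, even though buyers may misreport freely (Theorem 4).
- If demands cannot be overstated, we give a fully polynomial additive approximation scheme that is exactly incentive compatible on the continuous type space (Theorem 5). It takes quantiles and cell probabilities of the prior as input.

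## Related Works

### Dynamic Stochastic Knapsack Problem

Papastavrou, Rajagopalan and Kleywegt (1996) and Kleywegt and Papastavrou (1998) derive threshold policies for non-strategic requests. We retain their recursion on the remaining stock.

### Optimal Mechanism

Building on Myerson (1981), Iyengar and Kumar (2008) and Malakhov and Vohra (2009) solve static auctions with private capacities. Their solutions assume that capacities cannot be overstated and that virtual values are monotone in both coordinates. For one buyer, the FedEx solution of Fiat et al. (2016) dispenses with monotonicity. Devanur, Haghpanah and Psomas (2017) allow overstatement for one buyer with unlimited supply and concave revenue curves. We treat many buyers competing for limited supply.

For finite type spaces, Cai, Daskalakis and Weinberg (2012) and Cai, Devanur and Weinberg (2016) describe optimal auctions as virtual welfare maximizers. Kolesnikov et al. (2022) prove strong duality for continuous additive valuations, where dual solutions are allowed to be singular. Our definition of a score follows these works. What we add is that, in the knapsack model, an optimal score exists as a function bounded by the true value, for any prior.

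The proof shows that downward incentive constraints suffice. This idea goes back to Moore (1984). Yang (2022) develops it for one-dimensional screening, and Yoon (2026) for auctions in which many bidders report a value. Our Lemma 1 is a version for two-dimensional types and limited supply. Haghpanah and Hartline (2021) and Yang (2022) use positive dependence to simplify single-agent screening. We use it to rule out overbidding among competing buyers.

### Dynamic Mechanism

Dizdar, Gershkov and Moldovanu (2011) consider one all-or-nothing request per period. They give conditions under which the solution for observable demands remains implementable. Pai and Vohra (2013) take a similar approach to private arrival times and deadlines. Mierendorff (2016) solves a case with a binding deadline constraint, for two buyers and two periods.

## Framework

We use the model of Jung et al., with units chosen so that the initial stock and the highest value equal 1. There are $T$ periods and a discount factor $\delta\in(0,1]$. In each period $n\in\{1,\dots,N\}$ buyers arrive, and they leave at its end. Buyer $i$ has a type $\theta_i=(v_i,q_i)$ drawn from a Borel distribution $F$ on $\Theta=[0,1]\times[0,\bar q]$. All types and arrival numbers are independent.

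Buyer $i$ knows the period, the remaining stock $s$, and that $n\ge i$. We write $\pi_i=\Pr(n\ge i)>0$, $\omega=(n,\theta_1,\dots,\theta_n)$ and $c(q)=\min\{q,s\}$.

**Definition 1 (Direct Mechanism).** *In each state $(t,s)$, a mechanism maps the reported profile $\omega$ to payments and a lottery over*
$$X(\omega)=\Big\{a\in\mathbb R_+^N:\ a_i\le c(q_i)\text{ for }i\le n,\ \ a_i=0\text{ for }i>n,\ \ \sum_i a_i\le s\Big\}.$$
*The rules are Borel in $(s,\omega)$.*

**Definition 2 (Expected Allocation and Payment).** *In a given state, $A_i(\theta)$ and $P_i(\theta)$ are the expected quantity and payment of buyer $i$ when he is present and reports $\theta$, and the others are truthful. We put $U_i(\theta)=vA_i(\theta)-P_i(\theta)$.*

Type $\theta$ reporting $\theta'$ obtains $v\,\mathbb E\min\{c(q),a_i\}-P_i(\theta')$, less any fine. Before fines, this equals $vA_i(\theta')-P_i(\theta')$ whenever $c(q')\le c(q)$.

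The seller maximizes expected discounted revenue subject to two constraints in every state. **Individual rationality** (IR) requires $U_i\ge0$. **Bayesian incentive compatibility** (IC) requires that no type gains from an available misreport.

**Definition 3 (Reporting Regimes).**

- *No-overbid: only reports with $q'\le q$ are available.*
- *Penalty: all reports are available. The seller observes whether $a_i>q_i$ and may then impose a fine. This is Assumption 2 of Jung et al.*
- *No-penalty: all reports are available and nothing is observed.*

Each regime admits no more revenue than the one before it. The mechanisms we construct satisfy $0\le P_i\le vA_i$. Charging $P_i(\theta_i)/A_i(\theta_i)$ per unit received therefore makes them IR ex post.

Jung et al. use the fine to exclude every overbid. The first two regimes are not equivalent, however.

**Example 1.** Let $T=N=1$, let $q$ be uniform on $[0,2]$, and let $1-F(v\mid q)=(1-v)^{1+q}$. Then $\phi=v-(1-v)/(1+q)$ is regular. Their mechanism sells the single unit at price $1/(2+q)$ to a buyer with $q\in[1,2)$ and $v>1/3$. By reporting demand 2, this buyer gets the same unit for $1/4$ and is never fined. So their Theorem 6 does not hold as stated. Corollary 1 gives the repair.

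## Optimal Mechanism

We first solve a one-period problem in the no-overbid regime. Results marked ♣ are proved in the Appendix.

Fix $s$ and allow any non-decreasing cap $c:[0,\bar q]\to[0,s]$. Let the continuation payoff $w(a)$ be bounded, upper semicontinuous and non-increasing in each coordinate. The one-period problem is to maximize
$$J=\sum_i\pi_i\,\mathbb E P_i+\mathbb E\,w(a).$$

**Definition 4 (Menu and Score).** *A menu is a pair $(A,P)$ of bounded Borel functions on $\Theta$ such that $A\ge0$, $U=vA-P\ge0$, and $U(\theta)\ge vA(\theta')-P(\theta')$ whenever $q'\le q$. A score is a Borel function $\psi$ with $0\le\psi(v,q)\le v$ and*
$$\mathbb E P\le\mathbb E[\psi A]\quad\text{for every menu }(A,P).$$
*The set of scores is denoted by $\mathcal S(F)$.*

Menus need not respect caps or supply, so they form a convex cone. The set $\mathcal S(F)$ is convex, contains $\psi=v$, and depends only on $F$. For $\psi=(\psi_1,\dots,\psi_N)$, define the convex functional
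$$D(\psi)=\mathbb E\max_{a\in X(\omega)}\Big\{\sum_{i\le n}\psi_i(\theta_i)a_i+w(a)\Big\}.\tag{1}$$
Every IC and IR mechanism and every $\psi\in\mathcal S(F)^N$ satisfy
$$J\le\mathbb E\Big[\sum_{i\le n}\psi_i(\theta_i)a_i+w(a)\Big]\le D(\psi).\tag{2}$$
We show that this bound is attained by passing through finite problems.

**Definition 5 (Grid Problem).** *Let $h=1/K$ for an integer $K$. Split $[0,\bar q]$ into consecutive intervals $j=1,\dots,m$, called classes, such that:*

- *$c_j=h\lfloor c(q)/h\rfloor$ is constant on class $j$;*
- *each class is a single point or has probability at most $h^4$.*

*Split $[0,1]$ into intervals of length at most $h$, with left endpoints $0=v_0<v_1<\cdots$. Treat each product cell of positive probability as a type $(v_k,j)$ with cap $c_j$. The grid problem maximizes $\sum_i\pi_i\mathbb E[vA_i-U_i]+\mathbb Ew(a)$ over feasible allocation rules and numbers $U_i(\theta)\ge0$, subject to*
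$$U_i(\theta)\ge U_i(\theta')+(v-v')A_i(\theta')\tag{3}$$
*for $\theta'\le\theta$, meaning $v'\le v$ and $j'\le j$.*

Cutting at quantiles of $q$ gives such a partition with $m=O(h^{-4})$. For a fixed buyer, write $\ell_\theta(x)=U(\theta)+(x-v)A(\theta)$.

**Lemma 1.** *The grid problem has an optimal solution. In every optimal solution, for each buyer, cell $\theta$ and $x\in[0,v]$, either $\ell_\theta(x)\le0$, or $\ell_\theta(x)\le\ell_{\theta^\circ}(x)$ for some $\theta^\circ\le\theta$ with $v^\circ<x$. Consequently, (3) holds whenever $j'\le j$, and $P_i=vA_i-U_i\ge0$.*

*Proof.* The least non-negative solution of (3) has $U_i\le1$, so an optimum exists by compactness. Fix a buyer $i$ and a cell with $U(\theta)>0$. Some constraint from $\theta$ to a different cell $\theta'\le\theta$ is tight, since otherwise $U(\theta)$ could be lowered. If $v'=v$, then $U(\theta')=U(\theta)$ and we continue from $\theta'$. We may thus take $v'<v$.

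We claim that $A(\theta)\ge A(\theta')$. Suppose not. Then there is a profile $\omega_{-i}$ of positive probability at which the lotteries $\mu,\mu'$ over allocation vectors, used for the reports $\theta,\theta'$, satisfy
$$\mathbb E_\mu a_i<\mathbb E_{\mu'}a_i\le c_{j'}.$$
Let $\nu$ be $\mu$ conditioned on the event $a_i\le c_{j'}$, which has positive probability. Both $\nu$ and $\mu'$ are feasible for both reports, and $\mathbb E_\nu a_i<\mathbb E_{\mu'}a_i$. With $f$ denoting cell probabilities and $\varepsilon>0$ small, replace the two lotteries by
$$\mu+\frac{\varepsilon}{f(\theta)}(\mu'-\nu),\qquad \mu'+\frac{\varepsilon}{f(\theta')}(\nu-\mu').$$

The joint law of $(\omega_{-i},a)$ is unchanged, and so are $\mathbb Ew$ and the other buyers' expected allocations. Quantity moves from value $v'$ to value $v$. With $U$ held fixed, the objective therefore rises strictly.

Only the constraints pointing to $\theta$ become tighter. For small $\varepsilon$, the new $A(\theta)$ remains below the old $A(\theta')$. Hence, for $\theta''\ge\theta$,
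$$U(\theta)+(v''-v)A_{\rm new}(\theta)\le U(\theta')+(v''-v')A_{\rm old}(\theta')\le U(\theta'').$$
The new solution is feasible, which contradicts optimality and proves the claim.

The lines $\ell_\theta$ and $\ell_{\theta'}$ meet at $v$, so the claim gives $\ell_\theta\le\ell_{\theta'}$ on $[0,v]$. If instead $U(\theta)=0$, then $\ell_\theta\le0$ there. Iterating proves the stated alternative. It shows that every constraint pointing to a higher value follows from (3) and $U\ge0$. At $x=0$ it gives $P(\theta)=-\ell_\theta(0)\ge0$. ∎

The next lemma shows that promising more than is delivered costs at most $v$ per unit to repair. For a feasible allocation rule $a$ with expected allocations $A_i$, and arbitrary menus $(A_i',P_i')$, put
$$\Lambda=\sum_i\pi_i\,\mathbb E\big[P_i'-v(A_i'-A_i)^+\big]+\mathbb Ew(a).$$

**Lemma 2 (♣).** *If $A_i',U_i'\le C$ with $C\ge1$, the grid problem has value at least $\Lambda-O(NC^2h)$. The implied constant is absolute.*

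**Lemma 3 (♣).** *Let $(a^r,P^r)$ be feasible mechanisms with $0\le P_i^r\le1$ that are IR almost everywhere. Suppose that, for almost every pair with $q'\le q$, type $\theta$ gains at most $\varepsilon_r\to0$ by reporting $\theta'$. Then there is an IC and IR mechanism $(a,P)$ with $P_i\ge0$ such that, along a subsequence,*
$$\mathbb EP_i^r\to\mathbb EP_i,\qquad \mathbb E\chi(\omega,a^r)\to\mathbb E\chi(\omega,a)$$
*for every bounded Borel $\chi$ that is continuous in $a$. Along this subsequence, $\limsup J^r\le J$. If the bound on gains holds for almost all pairs, the limit can be taken IC in the no-penalty regime.*

**Theorem 1.** *For every $F$, the one-period problem has an optimal mechanism with $P_i\ge0$, and*
$$\max J=\min_{\psi\in\mathcal S(F)^N}D(\psi).$$
*Some minimizer is non-decreasing in $v$. Given any minimizer, an IC and IR mechanism is optimal if and only if it attains the maximum in (1) almost surely and $\mathbb EP_i=\mathbb E[\psi_iA_i]$ for all $i$.*

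*Proof.* We use the minimax theorem (Fan 1953). If a real function $\mathcal L$ is affine in each of two arguments ranging over convex sets, and continuous in the first, whose domain is compact Hausdorff, then $\min\sup\mathcal L=\sup\min\mathcal L$.

Let the first argument range over $\{\psi:0\le\psi_i\le v\}$, which is weakly compact in $L^2(F)^N$. Let the second consist of a feasible randomized allocation rule and $N$ menus. Put
$$\mathcal L=\sum_i\pi_i\,\mathbb E\big[P_i'-\psi_i(A_i'-A_i)\big]+\mathbb Ew(a).$$
Since menus form a cone, $\sup\mathcal L$ equals $D(\psi)$ on $\mathcal S(F)^N$ and $+\infty$ elsewhere. Also $\min_\psi\mathcal L=\Lambda$. Hence $\min D=\sup\Lambda$.

Apply an optimal grid solution to the cells of the reports. By Lemma 1, outside null cells this mechanism is IR, and no report with $q'\le q$ gains more than $h$. Let $h\to0$. Lemmas 2 and 3 give an IC and IR mechanism with $J\ge\Lambda$ for every $\Lambda$. Together with (2), this proves attainment and the equality. The optimality criterion is the case of equality in (2).

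For monotonicity, let $\mathcal C\subset L^2(F)$ be the closed convex cone of functions having an extended-real Borel version that is non-decreasing in $v$. Let $\bar\psi_i$ be the projection of a minimizer $\psi_i$ onto $\mathcal C$. Clipping to $[0,v]$ preserves $\mathcal C$ and does not increase the distance to $\psi_i$, so $0\le\bar\psi_i\le v$. Every menu has $A\in\mathcal C$, so $\mathbb E[\psi_iA]\le\mathbb E[\bar\psi_iA]$. Thus $\bar\psi_i$ is a score.

For bounded Lipschitz $\alpha$ and bounded Borel $\beta$, the function $\bar\psi_i+\tau\alpha(\bar\psi_i)\beta(q)$ lies in $\mathcal C$ when $|\tau|$ is small. It follows that $\mathbb E[\psi_i\mid\bar\psi_i,q]=\bar\psi_i$. The maximum in (1) is convex in the scores, and $X(\omega)$ depends only on $n$ and the demands. Jensen's inequality gives $D(\bar\psi)\le D(\psi)$. ∎

Theorem 1 leads to the following Bellman equation, with $V^{T+1}=0$:
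$$V^t(s)=\min_{\psi\in\mathcal S(F)^N}\ \mathbb E\max_{a\in X(\omega)}\Big\{\sum_{i\le n}\psi_i(\theta_i)a_i+\delta V^{t+1}\Big(s-\sum_ia_i\Big)\Big\}.\tag{4}$$

**Theorem 2 (♣).** *For every $F$, the maximal revenue in the no-overbid regime is $V^1(1)$. Each $V^t$ is concave, non-decreasing and 1-Lipschitz. The maximum is attained by a deterministic mechanism that acts as follows in state $(t,s)$, where $\psi$ is a minimizer in (4).*

*(a) Almost surely, buyers are served up to their demands in decreasing order of $\psi_i(\theta_i)$ until $x^*$ units are sold. Here $x^*$ maximizes $R(x)+\delta V^{t+1}(s-x)$ over feasible $x$, and $R(x)$ is the total score of the first $x$ units.*

*(b) Expected payments are $P_i(v,q)=vA_i(v,q)-\int_0^vA_i(\tau,q)\,d\tau$.*

*(c) Ties are resolved by a limit. For $\eta>0$, let $w_\eta(a)=\delta V^{t+1}(s-\sum_ia_i)-\eta\|a\|^2$. Let $a^\eta(\omega)$ be the unique maximizer in (1) for $w_\eta$ and an optimal score of that problem. The allocation rule is the $L^2$ limit of $a^\eta$ as $\eta\downarrow0$.*

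Unlike $\phi$, the score depends on the state. This cannot be avoided.

**Example 2.** We drop the normalization of units. Two buyers arrive in the last period, with types distributed as below.

| Type | $(6,2)$ | $(4,1)$ | $(2,2)$ | $(1,3)$ |
|---|---|---|---|---|
| Probability | 0.1 | 0.5 | 0.3 | 0.1 |
| Score for $s=1$ | 6 | 3.6 | 2 | 1 |
| $A$ for $s=1$ | 0.95 | 0.65 | 0.25 | 0.05 |
| Score for $s=3$ | 6 | 4 | 2/3 | 1 |
| $A$ for $s=3$ | 1.95 | 1 | 1.55 | 2.15 |

Every menu has $U(6,2)\ge2A(4,1)$ and $U(6,2)\ge4A(2,2)$. These inequalities show that the two score rows lie in $\mathcal S(F)$. Serving by score and splitting ties evenly gives the displayed allocations.

Give type $(6,2)$ utility $1.3$ when $s=1$ and $6.2$ when $s=3$, and give the other types zero. Both mechanisms are IC and attain equality in (2). Now suppose that types $(2,2)$ and $(1,3)$ meet. By Theorem 1, every optimal mechanism gives the whole stock to the former when $s=1$ and to the latter when $s=3$.

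We next turn to the penalty regime, where demands above $s$ cannot be told apart. Let $F_s$ be the law of $(v,\min\{q,s\})$. Define $\widetilde V^t$ by recursion (4), using $F_s$ in place of $F$ at stock $s$.

**Definition 6 (Penalty Scheme).** *With probability $\varepsilon$, the period's sale is replaced by an audit. The seller draws $i$ uniformly from $\{1,\dots,N\}$. If that buyer is present, he receives his reported demand for free, up to the stock $s$. A buyer observed to receive more than his true demand pays $N/\varepsilon$.*

**Theorem 3 (♣).** *Suppose that $q$ has no atoms. The supremum of revenue in the penalty regime is $\widetilde V^1(1)$. To approach it, truncate reported demands at $s$, use the optimal mechanism of Theorem 1 for $F_s$ with continuation $\delta\widetilde V^{t+1}$, and add the penalty scheme. This possibly randomized mechanism is IC and IR, and earns at least $(1-\varepsilon)^T\widetilde V^1(1)$.*

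Under regularity, the scores have closed forms. Part (a) below recovers the ranking of Jung et al., and part (b) corrects it for their monitoring assumption.

**Corollary 1 (♣).** *Suppose that $F$ has a positive density and satisfies the regularity condition.*

*(a) In Theorem 2, the score $\phi^+=\max\{\phi,0\}$ is optimal in every state.*

*(b) In Theorem 3, an optimal score is $\phi^+(v,q)$ for $q<s$ and $\bar\phi_s^+(v)$ for $q\ge s$. Here $\bar\phi_s$ is the ironed virtual value of the law of $v$ given $q\ge s$. If $s\ge\bar q$, the score is simply $\phi^+$.*

Finally, we identify a class of priors for which the penalty can be dropped.

**Assumption 1 (Affiliation).** *$F$ has a positive density satisfying $f(v,q)f(v',q')\ge f(v,q')f(v',q)$ whenever $v<v'$ and $q<q'$.*

This assumption covers all independent positive densities, however irregular, and densities such as $f\propto f_1(v)f_2(q)e^{\gamma vq}$ with $\gamma\ge0$. It makes $\phi$ non-*increasing* in $q$, the opposite of regularity.

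**Theorem 4 (♣).** *Under Assumption 1, the revenue $V^1(1)$ is attained by a mechanism that is IC and IR in the no-penalty regime. In every state, its allocation agrees almost surely with that of Theorem 2. It is therefore optimal in all three regimes.*

The proof shows that, at the optimum, stating a larger demand never improves a buyer's access to the units he needs.

## Approximation Algorithms

The minimization in (4) is infinite-dimensional, so we compute with the grid problem. Rounding reports alone would leave small gains from understating demand. A rare free allocation, whose probability grows with the reported class, removes them. Mixing in a lottery with strict incentives is a familiar device (see Nissim, Smorodinsky and Tennenholtz 2012).

Take the classes for the cap $\min\{q,1\}$, which serve for every $s$. Use the value grid $0,h,h+\sigma,h+2\sigma,\dots$, where $\sigma=h^2/(Nm)$.

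**Algorithm 1.** Set $W^{T+1}=0$. For $t=T,\dots,1$:

1. For each $s\in\{0,h,\dots,1\}$, solve the grid problem with $w(a)=\delta W^{t+1}(s-\sum_ia_i)$. Call its value $Y^t(s)$. Set the allocation of cells with value 0 to zero, which preserves optimality.
2. Interpolate $Y^t$ linearly and round its slopes down to multiples of $h$. Let $W^t$ have these slopes, with $W^t(0)=0$.

When buyers arrive in period $t$:

3. Round the stock down to a grid point $s$.
4. With probability $1-h$, apply the grid solution to the reported cells.
5. Otherwise, draw $i$ uniformly from $\{1,\dots,N\}$. If buyer $i$ is present and reports $q_i$ in class $j$, give him $\min\{q_i,s\}$ with probability $j/m$.
6. Set expected payments by the formula of Theorem 2(b), applied to the total expected allocation.

In step 4, a report in a null cell $(v_k,j)$ receives the best outcome for value $v_k$ among abstention and the positive-probability cells of classes at most $j$. If $v_k=0$, it abstains.

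**Theorem 5 (♣).** *For every $F$ and $\varepsilon\in(0,1)$, Algorithm 1 with a suitable $h=\Theta(\varepsilon/(NT))$ is exactly IC and IR in the no-overbid regime and earns at least $V^1(1)-\varepsilon$. Suppose that the classes are given, and that the cell probabilities, arrival probabilities and $\delta$ are given as rationals. Then the mechanism is computed in time polynomial in $T$, $N$, $1/\varepsilon$ and their bit length.*

## Conclusion

When demands cannot be overstated, the priority structure of the optimal dynamic knapsack mechanism holds for every prior. Regularity serves only to make the score explicit and independent of the state. When over-allocation can be fined and demands are atomless, the same structure approaches the optimum once demands are truncated at the remaining stock. For positive affiliated densities, no fine is needed. We do not settle when the supremum in Theorem 3 is attained, and we do not solve the no-penalty regime for general priors.

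## Appendix

### Proof of Lemma 2

Wherever $A_i(\theta_i)>A_i'(\theta_i)$, multiply $a_i$ by $A_i'(\theta_i)/A_i(\theta_i)$. This does not lower $w$. Afterwards $A_i\le A_i'$ and
$$\sum_i\pi_i\mathbb E[vA_i-U_i']+\mathbb Ew(a)\ge\Lambda.$$
Fix a buyer and drop his index. For $x\ge0$, put
$$u(x,q)=\sup\{xA'(\theta')-P'(\theta'):q'\le q\}.$$
This function equals $U'$ on $\Theta$. It is non-decreasing in both arguments, and convex and $C$-Lipschitz in $x$. In particular, $0\le u\le3C$ for $x\le3$.

Call a class *bad* if $u(rh,\cdot)$ varies on it by more than $h^2$ for some $r\in\{0,\dots,K+2\}$. By monotonicity there are at most $3C(K+3)/h^2$ bad classes. None is a single point, so their total probability is $O(Ch)$. Give the buyer nothing when his demand lies in a bad class.

Choose a point $q_j$ in each class and set $\tilde u_j(x)=u(x+3h,q_j)+2hx$. Let $\theta$ lie in a good class $j$, with $rh\le v<(r+1)h$. Since $A'(\theta)$ is a subgradient of $u(\cdot,q)$ at $v$,
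$$A(\theta)\le\frac{u((r+2)h,q)-u((r+1)h,q)}h\le\frac{u((r+2)h,q_j)-u((r+1)h,q_j)}h+2h.$$
The right side is at most the right derivative of $\tilde u_j$ at the rounded value $v_k$, because $v_k\ge v-h$.

Define a grid allocation as follows. Draw types from $F$ conditionally on the cells, apply $a$, and cut each quantity down to its class cap. The cut is at most $h$ and does not lower $w$. Put $U(v_k,j)=\tilde u_j(v_k)$.

The expected allocation of each cell is at most the right derivative of $\tilde u_j$ at $v_k$. Each $\tilde u_j$ is convex, and $\tilde u_j\le\tilde u_{j+1}$. Hence (3) holds.

In good classes, the loss in $vA$ is $O(h)$ and $\tilde u_j(v_k)\le U'(\theta)+O(Ch)$. In bad classes the loss is $O(C)$, incurred with probability $O(Ch)$. Summing over buyers proves the lemma. ∎

### Proof of Lemma 3

**Step 1:** *A limit satisfies the constraints almost everywhere.*

Pass to a subsequence along which the laws of $(\omega,a^r)$ converge weakly and each $P_i^r$ converges weakly in $L^2(F)$. Disintegrating the limit law gives an allocation rule $a$. The marginal law of $\omega$ is fixed, so Lusin's theorem extends convergence to the stated test functions $\chi$. Upper semicontinuity of $w$ gives $\limsup J^r\le J$.

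The test function $\sum_{i\le n}(a_i-c(q_i))^+$ shows that the caps hold almost surely. The other feasibility constraints are closed. Set $a=0$ on the null set of profiles where feasibility fails.

Multiply an incentive constraint by a bounded non-negative Borel function of $(\theta,\theta')$ that vanishes outside the constrained pairs, and integrate. Each resulting term is either linear in $P_i^r$ or the expectation of an admissible $\chi$. The integrated inequality thus passes to the limit. Hence the constraint holds for almost every pair. The same argument gives IR almost everywhere.

**Step 2:** *The constraints can be made to hold everywhere.*

Fix $i$. The *option* $o(\theta)$ consists of the law of $a_i$ after report $\theta$ and the payment $P_i(\theta)$. Options lie in a compact metric space, on which each type's utility is continuous. Let $O(q)$ consist of abstention and the support of the measure
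$$B\mapsto F\{\theta':o(\theta')\in B,\ q'\le q\}.$$
These compact sets increase with $q$.

For almost every $\theta$, we have $o(\theta)\in O(q)$. Indeed, fix $B$ in a countable base. The demands $q$ for which the displayed measure of $B$ vanishes form an initial interval. By monotone convergence, the types with demand in that interval and option in $B$ form a null set.

By Step 1 and continuity, $o(\theta)$ is then a best element of $O(q)$ for almost every $\theta$. To each remaining report, assign a best element of $O(q)$. This choice can be made Borel: an objective that is measurable in the parameter and continuous in the choice has a measurable maximizer over a measurable compact-valued correspondence (Aliprantis and Border 2006, Theorem 18.19).

If exactly one buyer makes such an exceptional report, carry out his option and give the others nothing. If several do, allocate nothing. This is feasible because options in $O(q)$ deliver at most $c(q)$. Exceptional reports are null, so the options of all other reports are unchanged. Every type now receives a best element of $O(q)$, which gives IC and IR.

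In the no-penalty regime, use $O(\bar q)$ for every type and truncate the quantity of an exceptional report at $c(q)$. Truncation preserves that type's utility and makes the option no more attractive to any other type. ∎

### Proof of Theorem 2

**Step 1:** *The Bellman equation.*

Assume the stated properties of $V^{t+1}$, with $0\le V^{t+1}(s)\le s$. By Theorem 1, $V^t(s)$ is the one-period optimum for $w(a)=\delta V^{t+1}(s-\sum_ia_i)$.

Replacing each lottery by its mean preserves feasibility and all $A_i$, and does not lower $\mathbb Ew$. For deterministic rules, the constraints are jointly linear in $(a,P,s)$. Hence $V^t$ is concave. It is non-decreasing because extra stock can be carried forward, and IR gives $0\le V^t(s)\le s$. These properties make it 1-Lipschitz.

A buyer's constraints involve only the rules of his own state. Backward induction therefore bounds the revenue of any IC and IR mechanism from $(t,s)$ by $V^t(s)$. Equality holds if a one-period optimum is used in every state.

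**Step 2:** *The form of the mechanism.*

By Lemma 3, some optimal mechanism with $P_i\ge0$ minimizes $\mathbb E\|a\|^2$ among all such mechanisms. By strict convexity, its allocation $a^*$ is almost surely unique and deterministic. We take means on the remaining null set.

Theorem 1 says that $a^*$ attains the maximum in (1), which is (a). Since $P_i\ge0$ and $U_i\ge0$, we have $U_i(0,q)=0$. Moreover, $A_i(\cdot,q)$ is a subgradient of the convex function $U_i(\cdot,q)$. This gives (b).

By Theorem 1, every optimum for $w_\eta$ has allocation $a^\eta$ almost surely. Compare such an optimum, chosen with $P_i\ge0$, with $a^*$. It satisfies $\mathbb E\|a^\eta\|^2\le\mathbb E\|a^*\|^2$, and its unperturbed value is at least $V^t(s)-\eta$. Any limit supplied by Lemma 3 as $\eta\downarrow0$ is thus optimal with least norm, so its allocation is $a^*$. The test function $\|a-a^*(\omega)\|^2$ gives (c).

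**Step 3:** *Measurability in the stock.*

We use Proposition 7.33 of Bertsekas and Shreve (1978). It concerns an upper semicontinuous objective on a closed set of parameter–choice pairs, where parameters lie in a metrizable space and choices in a compact metrizable space. It states that the value is upper semicontinuous and that a Borel maximizer exists.

Represent a mechanism with $0\le P_i\le1$ by the law of $(\omega,a)$ and its payments in weak $L^2$. By Step 1 of Lemma 3, feasibility and the almost-everywhere constraints are closed conditions jointly in $s$ and the mechanism. So is optimality, since $V^t$ and $V^{t+1}$ are continuous. A least-norm optimum can therefore be chosen Borel in $s$.

Disintegrations and $L^2$ representatives have jointly Borel versions. The completion in Lemma 3 then applies with $s$ as an additional parameter. ∎

### Proof of Theorem 3

**Step 1:** *The upper bound.*

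At stock $s$, a report is never fined if $q'\le q$ or $q\ge s$. Every IC mechanism thus satisfies
$$U_i(\theta)\ge vA_i(\theta')-P_i(\theta')\quad\text{whenever }\min\{q',s\}\le\min\{q,s\}.\tag{5}$$
A no-overbid mechanism for $F_s$, applied to truncated reports, satisfies (5).

Conversely, take a mechanism satisfying (5). Given a truncated report $(v,s)$, draw $q$ from its law given $v$ and $q\ge s$, and run the mechanism on $(v,q)$. Averaging (5) shows that this is a no-overbid mechanism for $F_s$ with the same value. The same holds for constraints imposed almost everywhere, after completion by Lemma 3.

Suppose that $\widetilde V^{t+1}$ is bounded, non-decreasing and upper semicontinuous. By Theorem 1, $\widetilde V^t(s)$ is the maximal one-period value under IR and (5). It is bounded, and it is non-decreasing because (5) weakens as $s$ grows.

If $s_r\to s$, the argument of Lemma 3 carries (5) to the limit for almost every pair with $q'\le q$ or $q>s$. The event $q=s$ is null, so the constraint set is closed. The selection theorem just cited shows that $\widetilde V^t$ is upper semicontinuous and that optima can be chosen Borel in $s$. Backward induction bounds revenue by $\widetilde V^1(1)$.

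**Step 2:** *The penalty scheme.*

A report with $\min\{q',s\}>q$ is fined with probability at least $\varepsilon/N$. The expected fine is at least 1, so the report yields utility at most zero.

Every other report has $\min\{q',s\}\le\min\{q,s\}$. It gains nothing in the sale, by (5), and nothing in an audit. Truthful buyers are never fined, so IC and IR hold.

Payments are non-negative, and with probability $(1-\varepsilon)^T$ no audit occurs. Conditional on that event, expected revenue is $\widetilde V^1(1)$. ∎

### Proof of Corollary 1

The virtual value of $v$ given $q\ge s$ is $\mathbb E[\phi(v,q)\mid v,\,q\ge s]$. It lies between $\phi(v,s)$ and $v$. Ironing preserves bounds by non-decreasing functions. Hence, in both cases, the proposed $\psi$ is non-decreasing in $v$ and $q$ and lies in $[0,v]$.

Apply Myerson's (1981) revenue formula conditionally on the demand, truncated in case (b). It gives $\mathbb EP\le\mathbb E[\psi A]$ for every menu. Equality holds if $U(0,q)=0$, $A$ is constant on ironed intervals, and $A=0$ where $\psi=0$.

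Choose the lexicographically smallest maximizer in (1). It gives nothing to a buyer with score zero. Suppose that weakly raising buyer $i$'s score and cap changed it from $a$ to $a'$ with $a_i'<a_i$. Both vectors would be feasible in both problems. Adding the two optimality inequalities would show that the score is unchanged and that both vectors solve both problems. This contradicts the lexicographic choice.

Thus $A_i$ is non-decreasing in both coordinates and depends only on the score and the cap. With $U_i=\int_0^vA_i$, the mechanism is IC and IR and attains equality in (2). Hence $\psi$ is a minimizer. ∎

### Proof of Theorem 4

Fix a state and $\eta>0$. Take an optimal grid solution for $w_\eta$ with $v_k=kh$, and discard null classes. By Assumption 1, the cell probabilities $f_{kj}$ are positive and $f_{k,j+1}/f_{kj}$ is non-decreasing in $k$.

The cells form a one-period problem in their own right, with the class as second coordinate. A menu on the cells extends to a full rectangle by letting each missing type take its best available option or abstain. By Lemma 1, our solution is optimal for this problem. Theorem 1 therefore supplies scores, non-decreasing in $k$, for which the allocation maximizes (1).

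Fix a buyer $i$ and drop his index. His menu has $\mathbb E[P-\psi A]=0$, and no menu on the cells makes this quantity positive.

**Step 1:** *Residual supply.*

Fix $\omega_{-i}$ and give buyer $i$ a score $y$. Maximizing (1) over the others' quantities leaves a strictly concave function of $a_i\in[0,s]$. Its maximizer $S(y)$ is non-decreasing in $y$. With cap $c_j$, the buyer receives $\min\{c_j,S(y)\}$.

Put $G_j(y)=\mathbb E[\min\{c_j,S(y)\}\mid n\ge i]$, so that $A_{kj}=G_j(\psi_{kj})$. For $j\le j'$, both $G_j$ and $G_{j'}-G_j$ are non-negative and non-decreasing. Consequently,
$$G_{j'}(y)\le G_{j'}(y')\ \Longrightarrow\ G_j(y)\le G_j(y').\tag{6}$$

**Step 2:** *For adjacent classes $L=j$ and $H=j+1$, we have $G_L(\psi_{kH})\le A_{kL}$ for all $k$.*

For each class, define a step function on $[0,v_{K-1}]$ by
$$Z_j(v_l)=A_{lj},\qquad Z_j(x)=\frac{U_{l+1,j}-U_{lj}}h\quad\text{for }v_l<x<v_{l+1}.$$
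Then $U_j(x)=U_{0j}+\int_0^xZ_j$ interpolates the utilities. Such data form a menu exactly when every $Z_j$ is non-negative and non-decreasing and $0\le U_1\le U_2\le\cdots$.

Suppose that $G_L(\psi_{kH})>A_{kL}$. Then $A_{kH}>A_{kL}$. The set
$$I=\{x:Z_H(x)\ge A_{kH},\ Z_L(x)\le A_{kL}\}$$
is an interval containing $v_k$, possibly a single point, and $Z_H>Z_L$ on it. For $v_l,v_{l'}\in I$, (6) gives
$$G_L(\psi_{lH})\ge G_L(\psi_{kH})>A_{kL}\ge G_L(\psi_{l'L}),\qquad\text{so}\qquad\psi_{lH}>\psi_{l'L}.\tag{7}$$

If $Z_H<Z_L$ on some open grid interval to the right of $I$, take a point $z$ in the first such interval and put
$$I'=\{x:Z_L(x)\ge Z_L(z),\ Z_H(x)\le Z_H(z)\}.$$
This is an interval of positive length, to the right of $I$, on which $Z_H<Z_L$. Since $G_L\le G_H$, its grid points satisfy $\psi_{lH}<\psi_{lL}$. Put $\kappa=|I|/|I'|$ and $b=\sup I'$. If no such grid interval exists, put $I'=\varnothing$ and $\kappa=0$.

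Define
$$d=\mathbf 1_I-\kappa\mathbf 1_{I'},\qquad u(x)=\int_0^xd\ \ge0,\qquad \rho=\frac{\sum_{v_l\in I}f_{lH}}{\sum_{v_l\in I}f_{lL}}.$$
Replace $Z_L$ by $Z_L+\tau\rho d$ and $Z_H$ by $Z_H-\tau d$, keeping the utilities at value 0 fixed. For small $\tau>0$ the result is a menu, for three reasons.

- The function $d$ falls only at the right end of $I$ and the left end of $I'$, where $Z_L$ jumps up. It rises only at the other two ends, where $Z_H$ jumps up. Monotonicity is thus preserved.
- Each function is lowered only where it exceeds the other, so both stay non-negative.
- The gap $U_H-U_L\ge0$ increases strictly along $I$, does not decrease before $I'$, and decreases strictly along $I'$. It is therefore positive wherever $u>0$, and $U_L\le U_H$ persists. As $U_L$ only rises and $U_H$ only falls, their order with the other classes also persists.

Put $e_l=v_ld(v_l)-u(v_l)$. The change in $\mathbb E[P-\psi A]$, divided by $\tau$, is
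$$\sum_l\Big[\rho f_{lL}\big(e_l-\psi_{lL}d(v_l)\big)-f_{lH}\big(e_l-\psi_{lH}d(v_l)\big)\Big].$$
To the right of $I$, affiliation gives $f_{lH}\ge\rho f_{lL}$. We split the sum into three parts.

- On $I$, we have $e_l=\inf I$. By the choice of $\rho$, these terms add up to $\sum_{v_l\in I}(f_{lH}\psi_{lH}-\rho f_{lL}\psi_{lL})$. This is positive by (7).
- After $I$ and before $I'$, or everywhere after $I$ if $I'$ is empty, each term is $|I|(f_{lH}-\rho f_{lL})\ge0$.
- On $I'$, we have $e_l=-\kappa b$. Each term is $\kappa[f_{lH}(b-\psi_{lH})-\rho f_{lL}(b-\psi_{lL})]$. This is non-negative because $\psi_{lH}<\psi_{lL}\le v_l\le b$.

All other terms vanish. The new menu has $\mathbb E[P-\psi A]>0$, a contradiction.

**Step 3:** *No misreport gains more than $3h$.*

Fix $j'>j$ and put $B_l=G_j(\psi_{lj'})$. Applying Step 2 and (6) to successive classes gives $B_l\le A_{lj}$. Both $B_l$ and $A_{lj'}-B_l$ are non-decreasing in $l$. IC within class $j'$ then gives
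$$P_{l+1,j'}-P_{lj'}\ge v_l(A_{l+1,j'}-A_{lj'})\ge v_l(B_{l+1}-B_l).$$
Summing, and using $P_{0j'}\ge0$, yields $P_{k'j'}\ge v_{k'}B_{k'}-h\sum_{l=1}^{k'}B_l$. Since $B$ is non-decreasing,
$$v_kB_{k'}-P_{k'j'}\le h\sum_{l=1}^kB_l\le h\sum_{l=1}^kA_{lj}\le U_{kj}+h.$$

A true type in cell $(v_k,j)$ has $v\le v_k+h$ and $c(q)\le c_j+h$. By reporting in cell $(v_{k'},j')$, he obtains at most
$$v_kB_{k'}-P_{k'j'}+2h\le U_{kj}+3h.$$
His truthful utility is at least $U_{kj}$. Reports with $j'\le j$ gain at most $h$, by Lemma 1.

**Step 4:** *Passing to the limit.*

Let $h\to0$. By Lemmas 2 and 3, some optimal mechanism for $w_\eta$ is IC in the no-penalty regime. Now let $\eta\to0$ and apply Lemma 3 again. By Step 2 of the proof of Theorem 2, the limit is optimal and has allocation $a^*$ almost surely.

The no-penalty constraints are closed jointly in $s$ and the mechanism. Step 3 of that proof therefore gives a choice that is Borel in $s$. The resulting mechanism earns $V^1(1)$, which bounds revenue in all three regimes. ∎

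### Proof of Theorem 5

As in the proof of Theorem 2, each $Y^t$ is concave and non-decreasing, with $0\le Y^t(s)\le s$. Hence $W^t$ is concave, non-decreasing and 1-Lipschitz, and $Y^t-h\le W^t\le Y^t$ at grid points.

**Step 1:** *Incentive compatibility.*

Fix a state and a buyer. Let $A_j(v)$ be the expected grid allocation of value $v$ in class $j$. Put
$$\overline U_j(v)=\max\big(\{0\}\cup\{\ell_\theta(v):\theta\text{ has class at most }j\}\big),\qquad \underline U_j(v)=\int_0^vA_j.$$
The function $\overline U_j$ is convex and non-decreasing in $j$, and its slopes lie in $[0,c_j]$. By Lemma 1 and the rule for null cells, $A_j(v_k)$ is a subgradient of $\overline U_j$ at $v_k$. In particular, $A_j$ is non-decreasing.

Cells of value 0 have zero allocation and utility. Lemma 1 at $x=h$ therefore shows that both $\overline U_j$ and $\underline U_j$ vanish on $[0,h]$. Above $h$ the mesh is $\sigma$, so comparing slopes gives
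$$\overline U_j-\sigma c_j\le\underline U_j\le\overline U_j.$$

The total expected allocation is non-decreasing in $v$, and truthful utility is
$$(1-h)\,\underline U_j(v)+\frac{hj}{Nm}\,v\min\{q,s\}.$$
This is non-decreasing in $q$ within a class, and across classes when $v\le h$. For $v>h$, moving from any lower class to class $j$ lowers the first term by at most $\sigma c_j$. It raises the second by at least $h^2c_j/(Nm)=\sigma c_j$.

Thus truthful utility is non-negative and non-decreasing in $q$. For any reported $q'\le q$, the payment formula makes the true value a best report. IC and IR follow.

**Step 2:** *Revenue.*

A type in cell $(v_k,j)$ pays $(1-h)(v_kA_j(v_k)-\underline U_j(v_k))$ in expectation. This is at least $1-h$ times its grid payment. The one-period value, measured with $W^{t+1}$, is therefore at least $Y^t(s)-h$. Rounding the stock loses at most another $h$. By induction, revenue is at least $W^1(1)-2hT$.

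Next apply Lemma 2, with $C=1$ and continuation $\delta W^{t+1}$, to the one-period optimum of Theorem 2. Since $V^t$ is 1-Lipschitz,
$$\sup_s(V^t-W^t)\le\sup_s(V^{t+1}-W^{t+1})+O(Nh).$$
The total loss is $O(NTh)$.

**Step 3:** *Running time.*

We follow the reduction of Cai, Daskalakis and Weinberg (2012). Let $\mathcal P$ be the set of vectors $((A_i(\theta))_{i,\theta},z)$ arising from feasible grid allocations, with $0\le z\le\mathbb Ew(a)$. Since $w$ is concave and piecewise linear, $\mathcal P$ is a polytope of polynomial dimension. The grid problem is a linear program over $\mathcal P$ with polynomially many further variables and constraints.

Maximizing a linear function over $\mathcal P$ amounts to maximizing $\sum_iy_i(\theta_i)a_i+\beta w(a)$ at every profile, for suitable weights $y_i$ and $\beta\ge0$. If the coefficient of $z$ is negative, we take $z=0$ and $\beta=0$.

Divide the stock into blocks of size $h$. The $r$th block sold has opportunity cost
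$$\gamma_r=\beta\delta\big[W^{t+1}(s-(r-1)h)-W^{t+1}(s-rh)\big],$$
which is non-decreasing in $r$. It is optimal to rank buyer–cell pairs by weight, with ties broken in a fixed order. Each block then goes to the first unfilled buyer, as long as $hy_i>\gamma_r$.

Under this rule, a buyer's quantity depends on the others only through the total cap ranked above him. Whether block $r$ is sold depends only on the total cap of buyers with $hy_i>\gamma_r$. Given $n$, these totals are sums of independent multiples of $h$. Convolution therefore computes the optimal point of $\mathcal P$ exactly in polynomial time. Its bit length is polynomial, independently of the weights.

For rational polytopes whose vertices have polynomial bit length, polynomial-time optimization yields polynomial-time separation and decomposition into vertices (Grötschel, Lovász and Schrijver 1988, Chapter 6). We can thus solve the linear program and write its solution as a lottery over polynomially many vertices. Each vertex is implemented by the block rule for an objective that exposes it, and the same results compute such an objective.

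There are $T(K+1)$ such programs. Rounding the slopes keeps the bit length of $W^t$ bounded across periods. ∎
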